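\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\def\T{{\mathrm{T}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Optimal Shrinkage Kernels:\\ The Cost of Bayesian Inference without Solving the Sub-problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a likelihood involves the minimizer of a sub-problem, it is attractive to treat the minimizer as a latent variable and hold it in place with a shrinkage kernel. The total mass of the kernel then acts as an unintended prior. We determine how far this effect can be removed by any kernel that uses $k$ gradients or Hessian--vector products per density evaluation, allowing arbitrary auxiliary variables, adaptive evaluations and non-negative weights. For sample size $n$ and sub-problems with dimension $d$ and condition number $\kappa$, the minimax posterior contraction rate is $n^{-1/2}+\min(\rho^k,d\rho^{2k}/n)$, up to a factor $k^3$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There are three regimes. If $d=o(n^{1/2})$, the gradient-bridged posterior, with one gradient, is asymptotically exact. Between $n^{1/2}$ and $n^{3/2}$, the order must grow like $\log(d/n^{1/2})/\{2\log(1/\rho)\}$, and an explicit kernel attains this. Beyond $n^{3/2}$, no kernel is cheaper to leading order than running a solver. The main step is a lower bound for unnormalized densities, to which the complexity bounds of optimization do not apply. It also shows that L\"uscher's polynomial method is optimal among non-negative representations of a determinant.
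\end{abstract}

\noindent Keywords: Constraint relaxation; First-order optimality; Minimax rate; Normalizing constant; Oracle complexity.

\section{Introduction}

Equilibrium flows, optimal alignments and solutions of elliptic equations enter statistical models as minimizers of a loss. With parameter $\beta$, sub-problem loss $h$ and data density $g$, the posterior of interest is
\begin{equation}\label{eq:bridged}
\Pi(\beta\mid y)\propto \pi_0(\beta)\,g(y;\beta,\hat z_\beta),\qquad \hat z_\beta=\arg\min_{z\in\bbR^d}h(\beta,z).
\end{equation}
\citet{zeng2024} call this the bridged posterior. Each evaluation of it requires solving the sub-problem. To avoid that cost, \citet{zeng2025} introduced the gradient-bridged posterior
\begin{equation}\label{eq:gb}
\Pi(\beta,z\mid y)\propto \pi_0(\beta)\,g(y;\beta,z)\exp\{-\lambda\|\nabla_z h(\beta,z)\|^2\},
\end{equation}
which needs a single gradient per evaluation. The construction builds on constraint relaxation \citep{duan2020,presman2023}, and similar residual penalties underlie Bayesian physics-informed networks \citep{yang2021}.

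For large $\lambda$, the conditional law of $z$ under \eqref{eq:gb} concentrates at $\hat z_\beta$. The marginal law of $\beta$, however, retains the factor $1/\det\nabla^2_{zz}h(\beta,\hat z_\beta)$. For a simple illustration, take a flat prior on a scalar $\beta$, an observation $y\sim\text{No}(z_1,1/n)$, and $2h=(z_1-\beta)^2+e^{\beta}\sum_{j\ge2}z_j^2$. Then \eqref{eq:bridged} is $\text{No}(y,1/n)$, whereas \eqref{eq:gb} gives $\beta\sim\text{No}\{y-(d-1)v,v\}$ with $v=1/n+1/(2\lambda)$. The shift is at least $(d-1)/n$ for every $\lambda$. The Bernstein--von Mises theorem of \citet{zeng2025} does not address such a shift, as it is centered at the maximizer of the relaxed likelihood, which is assumed consistent.

The determinant factor is a classical change of variables, and its effect on relaxed posteriors has been studied by \citet{cottom2026}, \citet{xu2026} and \citet{obermayr2026}. One remedy is to multiply it back in, but forming the Hessian takes $d$ Hessian--vector products, which can cost far more than the solve. This leaves the motivating question open: is there \emph{any} cheap explicit density that reproduces the inference of \eqref{eq:bridged}? There are many candidates. One may change the penalty, combine primal and dual losses, cancel determinants with auxiliary Gaussian vectors \citep{luscher1994,ellam2017}, or attach pseudo-marginal weights \citep{andrieu2009}.

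The complexity theory of optimization does not settle the question. Finding $\hat z_\beta$ to accuracy $\epsilon$ takes order $\sqrt\kappa\log(1/\epsilon)$ gradients, for deterministic methods \citep{nemirovsky1983} and also for randomized ones \citep{braverman2020,derezinski2026,shamir2026}. An unnormalized density does not have to find the minimizer. It only has to recognize it, and \eqref{eq:gb} does so to any accuracy with one gradient. Any obstruction must therefore come from the normalizing constant.

In this article we prove that there is such an obstruction and compute its size. For every kernel that uses $k$ evaluations and locates the minimizer more accurately than $k$ steps of a solver, the log-mass varies by about $d\rho^{2k}$ across sub-problems. An explicit extension of \eqref{eq:gb} matches this bound. From these two facts we obtain the minimax contraction rate over all such posteriors and, with its leading constant, the least $k$ for which the relaxed and bridged posteriors agree asymptotically.

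\section{Method}

\subsection{Shrinkage kernels of finite order}

We first fix $\beta$ and regard $h$ as a function of $z\in\bbR^d$, with $I\preceq\nabla^2h\preceq\kappa I$ for some $\kappa>1$. We write $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $\log(1/\rho)\approx 2/\sqrt\kappa$ for large $\kappa$. A \emph{query} returns either the pair $\{h(v),\nabla h(v)\}$ or a product $\nabla^2h(v)u$, for vectors $u,v$ of our choice.

\begin{definition}
A \emph{kernel of order $k$} consists of a $\sigma$-finite measure space $(\Omega,\mu)$ and a measurable rule. Given $\omega\in\Omega$, the rule makes at most $k$ queries, each of which may depend on $\omega$ and the earlier answers. It then returns a weight $W(\omega,h)\ge0$ and a point $z(\omega,h)\in\bbR^d$. The kernel assigns to $h$ the measure
\[
K_h(B)=\int_\Omega W(\omega,h)\,1\{z(\omega,h)\in B\}\,\mu(\mathrm d\omega),\qquad B\subset\bbR^d .
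\]
\end{definition}

The associated posterior is
\begin{equation}\label{eq:general}
\Pi_K(\mathrm d\beta,\mathrm dz\mid y)\propto\pi_0(\beta)\,g(y;\beta,z)\,K_{h(\beta,\cdot)}(\mathrm dz)\dd\beta .
\end{equation}
The rule may depend on $\beta$, the sample size, $d$ and $\kappa$, although the notation suppresses this. It does not see $y$, and it learns about $h$ only through its queries to $h(\beta,\cdot)$. There is no limit on the number of auxiliary variables or on the arithmetic between queries. A Markov chain on $(\beta,\omega)$ can evaluate its target density with $k$ queries.

\begin{example}
The gradient-bridged kernel has order one, with $\omega=z$ and $\mu$ Lebesgue measure. So does the kernel for any other penalty on $\nabla h(z)$, and so does the Gibbs kernel $\exp\{-\lambda h(z)\}$. Multiplying by a non-negative determinant estimate that uses $j$ products gives order $j+1$, with the random seed included in $\omega$.
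\end{example}

\begin{example}\label{ex:solver}
The \emph{truncated solver} has $\Omega$ a single point, $W=1$, and $z$ equal to the $k$th iterate of an optimization method. Its mass is constant, but its location is inexact. We use a fixed number of gradient descent steps followed by the heavy-ball method of \citet{polyak1964}.
\end{example}

\subsection{A lower bound on the variation of the mass}

To reproduce \eqref{eq:bridged} for a general loss, a kernel should put nearly the same mass, for every $h$, on the set of approximate minimizers
\[
\mathbb B_h(\epsilon)=\{z:\|\nabla h(z)\|\le\epsilon\}.
\]
Our first theorem shows that this fails already for quadratic losses. Let $b$ be the first coordinate vector, and let $\mathcal Q$ be the class of losses $h(z)=z^\T Hz/2-b^\T z$ with $I\preceq H\preceq\kappa I$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds for all $\kappa>1$, $d\ge2$ and $k\ge0$. Put
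\[
\delta_k=\frac{1-\rho}{16}\,\rho^{2k+4},\qquad D_k(d)=d\,\delta_k-C_0(k+2)^3\log d .
\]
For every kernel of order $k$ and every $\epsilon>0$ with $\epsilon^2\le\delta_k$,
\[
\inf_{h\in\mathcal Q}K_h\{\mathbb B_h(\epsilon)\}\;\le\; e^{-D_k(d)}\,\sup_{h\in\mathcal Q}K_h\{\mathbb B_h(\epsilon)\}.
\]
\end{theorem}

A kernel thus pays in one of two ways. Either it leaves an optimization error of order $\rho^k$, as a solver does, or its mass varies by a factor that is exponential in $d\rho^{2k}$.

The proof uses randomly rotated Hessians with a few eigenvalues of large multiplicity, a device from \citet{chewi2024} and \citet{derezinski2026}. Those papers show that two laws of the answers are close in total variation. That is not enough here, since $W$ can put all of its weight on answers of negligible probability, and \eqref{eq:gb} does exactly this. We need an inequality between densities at \emph{every} set of answers that certifies an approximate minimizer.

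To obtain it, we maximize the likelihood of the answers over the spectrum. The Lagrange multipliers of this problem form a quadratic matrix polynomial in the eigenvalue. If little likelihood can be gained, one of its principal minors must be nearly constant on $[1,\kappa]$. The certificate forces the same minor to nearly vanish at zero. A polynomial of low degree cannot do both.

\subsection{A kernel that attains the bound}\label{sec:poly}

Auxiliary Gaussian vectors contribute negative powers of determinants, while \eqref{eq:gb} lacks a positive power. \citet{luscher1994} met the same difficulty in lattice field theory and resolved it by polynomial approximation of a reciprocal. We adapt his device.

Let $T_j$ be the Chebyshev polynomial of degree $j$ and $\ell(x)=(\kappa+1-2x)/(\kappa-1)$. Define
\[
E_k(x)=(1+a_kx)\frac{T_{2k-1}\{\ell(x)\}}{T_{2k-1}\{\ell(0)\}},\qquad \eta_k=2(1+2k\sqrt\kappa)\rho^{2k-1},
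\]
with $a_k$ chosen so that $E_k'(0)=0$. Suppose $k\ge2$ and $\eta_k\le1/2$. Then $P_k(x)=\{1-E_k(x)\}/x^2$ is a polynomial of degree $2k-2$, which we show to be positive on $[1,\kappa]$. By pairing its roots, we write it as a product of real quadratics $P_{k,1},\dots,P_{k,k-1}$, each positive on $[1,\kappa]$. The \emph{polynomial kernel} has $\omega=(z,u_1,\dots,u_{k-1})\in\bbR^{kd}$, Lebesgue measure $\mu$, and weight
\begin{equation}\label{eq:poly}
W=\exp\Big[-\lambda\|\nabla h(z)\|^2-\sum_{l=1}^{k-1}u_l^\T P_{k,l}\{\nabla^2h(z)\}u_l\Big].
\end{equation}
Each term in the sum needs only the product $\nabla^2h(z)u_l$. The order is therefore $k$, and all queries can be made in parallel. If $k=1$ or $\eta_k>1/2$, we set $P_k=1$ and omit the $u_l$, which returns the gradient-bridged kernel.

\begin{theorem}\label{thm:poly}
Let $h$ be twice continuously differentiable with $I\preceq\nabla^2h\preceq\kappa I$. Let $\mathcal N_h$ be the law of the solution of $\nabla h(z)=\zeta$, where $\zeta\sim\textup{No}\{0,I/(2\lambda)\}$. Up to a factor that does not depend on $h$, the polynomial kernel is
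\[
K_h(\mathrm dz)=\exp\big[\tr\phi_k\{\nabla^2h(z)\}\big]\,\mathcal N_h(\mathrm dz),\qquad \phi_k(x)=-\tfrac12\log\{x^2P_k(x)\}.
\]
On $[1,\kappa]$ we have $|\phi_k'|\le C_\kappa k^3\rho^{2k}$, where $C_\kappa$ depends only on $\kappa$. If $k\ge2$ and $\eta_k\le1/2$, then also $|\phi_k|\le\eta_k$, and for all $\epsilon,\lambda>0$,
\[
\inf_{h\in\mathcal Q}K_h\{\mathbb B_h(\epsilon)\}\ge e^{-2d\eta_k}\sup_{h\in\mathcal Q}K_h\{\mathbb B_h(\epsilon)\}.
\]
\end{theorem}

Here $\lambda$ controls the accuracy and $k$ controls the mass. For fixed $\kappa$, the leading exponents $d\delta_k$ and $2d\eta_k$ of the two theorems differ only by a factor of order $k$.

\subsection{Non-negative representations of a determinant}

A pseudo-marginal correction of \eqref{eq:gb} calls for a non-negative unbiased estimate of $\det H$. \citet{jacob2015} study when non-negative unbiased estimates exist. Theorem~\ref{thm:lower} bounds their cost in the present case.

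\begin{corollary}\label{cor:det}
Let $\mu$ be $\sigma$-finite, and let $W(\omega,H)\ge0$ be computed from at most $k$ adaptive products with $H$. Suppose that
\[
e^{-\tau}\det H\le\int W(\omega,H)\,\mu(\mathrm d\omega)\le e^{\tau}\det H\qquad\text{whenever } I\preceq H\preceq\kappa I .
\]
Then $2\tau\ge D_k(d)$. For fixed $\kappa$ and $\tau>0$, the least possible $k$ is
\[
\frac{\log d}{2\log(1/\rho)}+O(\log\log d),
\]
and the Gaussian factors in \eqref{eq:poly} attain this expression.
\end{corollary}

By contrast, $1/\det H$ is represented exactly with one product, as a multiple of $\int\exp(-\|Hu\|^2)\dd u$.

\section{Asymptotic Theory}

We now turn these bounds into statements about inference. Fix $p\ge1$, $\kappa>1$ and $L\ge3(\kappa+p)$. The parameter $\beta$ ranges over $[-2,2]^p$ with a fixed continuous positive prior density $\pi_0$, and the true value $\beta_0$ lies in $[-1,1]^p$. The dimension $d=d_n$ and the order $k=k_n\ge1$ may vary arbitrarily with $n$. Let $\mathcal M_d$ be the class of models satisfying the next two conditions.

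\begin{assumption}\label{as:h}
The loss is twice continuously differentiable in $z$, with $I\preceq\nabla^2_{zz}h\preceq\kappa I$. The map $\beta\mapsto\nabla_zh(\beta,0)$ is bounded by $L$ and $L$-Lipschitz. The map $(\beta,z)\mapsto\nabla^2_{zz}h(\beta,z)$ is $L$-Lipschitz in operator norm.
\end{assumption}

\begin{assumption}\label{as:g}
The data are $y=F(\beta_0,\hat z_{\beta_0})+n^{-1/2}\xi$, with $\xi$ standard normal of any dimension, and $g(y;\beta,z)=\exp\{-n\|y-F(\beta,z)\|^2/2\}$. The map $F$ is $L$-Lipschitz, and $f(\beta)=F(\beta,\hat z_\beta)$ satisfies $\|f(\beta)-f(\beta')\|\ge\|\beta-\beta'\|/L$.
\end{assumption}

Assumption~\ref{as:h} implies that $\hat z_\beta$ is bounded by $L$ and is $L(1+L)$-Lipschitz. Under Assumption~\ref{as:g}, the bridged posterior is the posterior of a correctly specified, identifiable model with $p$ parameters. Any loss of accuracy is therefore due to the kernel. We consider kernels for which \eqref{eq:general} is proper throughout $\mathcal M_d$.

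We measure the error of a posterior draw by
\[
\mathrm{err}(\beta,z)=\|\beta-\beta_0\|+\|z-\hat z_\beta\|,
\]
which is equivalent, up to constants, to its distance from $(\beta_0,\hat z_{\beta_0})$. A sequence of kernels \emph{contracts at rate $t_n$} if $\Pi_K(\mathrm{err}>R_nt_n\mid y)\to0$ for all $R_n\to\infty$. It is \emph{asymptotically exact} if the total variation distance between its $\beta$-marginal and \eqref{eq:bridged} tends to zero, and $\Pi_K(\sqrt n\|z-\hat z_\beta\|>t\mid y)\to0$ for all $t>0$. These limits are in probability, uniformly over $\mathcal M_d$ and $\beta_0$. An asymptotically exact posterior inherits any Bernstein--von Mises theorem that holds for \eqref{eq:bridged}.

The following lemma separates the two sources of error.

\begin{lemma}\label{lem:perturb}
Suppose that $K_{h(\beta,\cdot)}=e^{\psi(\beta)}\bar K_\beta$, where $\bar K_\beta$ is a probability measure, and that throughout $\mathcal M_d$
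\[
|\psi(\beta)-\psi(\beta')|\le\gamma_n\|\beta-\beta'\|+1/n,\qquad \int e^{2nL^2\|z-\hat z_\beta\|^2}\bar K_\beta(\mathrm dz)\le e^{2nL^2\epsilon_n^2}.
\]
Then the posterior contracts at rate $t_n=n^{-1/2}+\epsilon_n+\gamma_n/n$. It is asymptotically exact if $\epsilon_n+\gamma_n/n=o(n^{-1/2})$.
\end{lemma}

Taking $K$ to be the point mass at $\hat z_\beta$ shows that the bridged posterior contracts at rate $n^{-1/2}$. Our main result identifies the best rate that a kernel of order $k$ can achieve.

\begin{theorem}\label{thm:main}
Let $r_n=\min(\rho^k,\;d\rho^{2k}/n)$.
\begin{enumerate}
\item[(i)] Suppose $\sqrt n\,r_n\to\infty$. There is $c=c(p,\kappa)>0$ with the following property. For every sequence of kernels of order $k$ and all large $n$, there are a model in $\mathcal M_d$ and a true value $\beta_0$ such that, with probability tending to one,
\[
\Pi_K(\mathrm{err}\le cr_n\mid y)\le\exp(-cnr_n^2).
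\]
The loss in this model is quadratic in $z$ and smooth in $\beta$.
\item[(ii)] Use the polynomial kernel with sufficiently large $\lambda=\lambda_n$ when $d\rho^k\le n$, and the truncated solver otherwise. The posterior contracts at rate $n^{-1/2}+k^3r_n$. It is asymptotically exact if $\sqrt n\,k^3r_n\to0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:phase}
Let
\[
k_n^*=\frac{\log\min(n,\;d/\sqrt n)}{2\log(1/\rho)}.
\]
\begin{enumerate}
\item[(a)] If $d=o(\sqrt n)$, the gradient-bridged posterior with sufficiently large $\lambda_n$ is asymptotically exact.
\item[(b)] Suppose $d/\sqrt n\to\infty$. If $k_n^*-k_n\to\infty$, no sequence of kernels of order $k_n$ contracts at rate $n^{-1/2}$, and so none is asymptotically exact. If $k_n\ge k_n^*+7\log k_n^*/\log(1/\rho)$, the kernels of Theorem~\ref{thm:main}(ii) are asymptotically exact.
\item[(c)] If $\liminf d/n>0$, no sequence of kernels of bounded order is uniformly consistent.
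\end{enumerate}
\end{corollary}

To leading order, the truncated solver uses $\log n/\{2\log(1/\rho)\}$ queries to reach accuracy $n^{-1/2}$. When $d=n^a$, the cheapest asymptotically exact kernel uses the following fraction of that number:
\[
0\quad(a\le1/2),\qquad\quad a-1/2\quad(1/2<a<3/2),\qquad\quad 1\quad(a\ge3/2).
\]
For instance, with one latent coordinate per observation, the best relaxation saves exactly half of the solver's queries, to leading order.

\begin{remark}
Part (i) also covers rules with an unbounded number of queries, such as Russian roulette estimates \citep{lyne2015}. Apply its proof after setting $W=0$ whenever more than $k$ queries are requested. The same bound then holds for the posterior probability that $\mathrm{err}\le cr_n$ and at most $k$ queries are used. Expensive evaluations may be rare under $\mu$, but they cannot be rare under an accurate posterior.
\end{remark}

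\section{Discussion}

The results delimit when a sub-problem can be replaced by a shrinkage kernel. The proposal of \citet{zeng2025} is asymptotically exact for $d=o(\sqrt n)$, and no kernel with a bounded number of queries remains so once $d/\sqrt n\to\infty$. In the intermediate range, the extension \eqref{eq:poly} remains explicit and needs fewer queries than a solver.

The lower bound is a worst-case statement about joint inference on $(\beta,z)$ with a generic kernel. It does not apply when the determinant is available from the structure of the model, when the kernel queries the loss at other values of $\beta$, or when it is built from preliminary solves near an estimate of $\beta$. The order counts queries per density evaluation, and we make no claim about the mixing time of a sampler for \eqref{eq:poly}. We have not closed the factor $k^3$ in Theorem~\ref{thm:main}. Finally, the remainder in $D_k(d)$ restricts the $\sqrt\kappa$ scaling of Theorem~\ref{thm:lower} to $\kappa$ below about $d^{1/2}$. Larger condition numbers, which occur in unpreconditioned differential equations, would need a finer argument.

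\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $q=k+2$, $N=2q+1$ and $\delta=16\delta_k=(1-\rho)\rho^{2q}$. Then $N\delta\le(1-\rho)\sum_{j=0}^{2q}\rho^j\le1$. The claim is trivial if $D_k(d)\le0$. By taking $C_0$ large, we may therefore assume that $d$ exceeds any prescribed multiple of $q^3$. Constants implied by $O(\cdot)$ are absolute in this proof.

\medskip\noindent\emph{Step 1. Reduction.}
For $h\in\mathcal Q$, every query can be answered from one product with $H$. Add the product $Hb$ at the beginning and the product $Hz$ at the end, and replace $W$ by $W1\{\|Hz-b\|\le\epsilon\}$. Then $Z(H)=K_h\{\mathbb B_h(\epsilon)\}$ is the $\mu$-integral of a weight computed from $q$ products.

Restrict attention to matrices $H=H'\oplus I$, where $H'$ has dimension $N\lfloor d/N\rfloor$. A product with $H$ needs one product with $H'$, and dropping the last coordinates does not increase $\|Hz-b\|$. We may thus assume that $N$ divides $d$, at a cost of $N\delta_k\le1$ in the exponent.

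Apply Gram--Schmidt to the query vectors, substituting a new orthogonal direction for any redundant or unused query. The queries then form a $d\times q$ matrix $V$ with orthonormal columns and first column $b$, and the answers form $Y=HV$. Call $Y$ \emph{$t$-certifying} if $\|Yu-b\|\le t$ for some $u\in\bbR^q$. The weight vanishes unless $Y$ is $\epsilon$-certifying. Writing $\mathbf e$ for the first coordinate vector of $\bbR^q$ and $A=(A_1,A_2)=(V^\T Y,Y^\T Y)$, we have
\begin{equation}\label{eq:resid}
\|Yu-b\|^2=1-2\mathbf e^\T A_1u+u^\T A_2u .
\end{equation}
Hence being certifying is a property of $A$. In Steps 2--4, $V$ is fixed and non-random.

\medskip\noindent\emph{Step 2. A family of random Hessians.}
Let $x_1,\dots,x_N\in(1,\kappa)$ be the zeros of $T_N\{\ell(x)\}$, and let $\avg$ denote an average over $i=1,\dots,N$. Every polynomial $U$ of degree at most $2q$ satisfies
\begin{equation}\label{eq:extrap}
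|U(0)|\le\delta^{-1}\avg|U(x_i)| .
\end{equation}
Indeed, write $U=\sum_{j=0}^{2q}c_jT_j\circ\ell$. Discrete orthogonality gives $|c_0|\le\avg|U(x_i)|$ and $|c_j|\le2\avg|U(x_i)|$. Moreover $2T_j\{\ell(0)\}=\rho^j+\rho^{-j}$, and $\sum_{|j|\le2q}\rho^j\le\delta^{-1}$.

Put $2s=d-N(q+1)$. Let $\mathcal T$ be the set of pairs $\theta=(\alpha,\nu)$ of probability vectors in $\bbR^N$ whose entries are positive multiples of $1/(2s)$. It has at most $d^{2N}$ elements. It contains the pair $\theta^0$ of uniform vectors, since $N$ divides $2s$. For $\theta\in\mathcal T$, define the integers $d_i=q+1+2s\nu_i$ and $d_i'=q+1+2s\alpha_i$. Each of these two families sums to $d$.

Take a uniformly random orthogonal decomposition of $\bbR^d$ into subspaces of dimensions $d_i$, with orthogonal projections $\Pi_i$, and put $H=\sum_ix_i\Pi_i$. Let $\mathbb P_\theta$ be the law of $H$ after reweighting by $\prod_i(b^\T\Pi_ib)^{(d_i'-d_i)/2}$ and normalizing. This law does not depend on $V$, and it is invariant under orthogonal conjugations that fix $b$.

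Let $M_i=V^\T\Pi_iV$. Before reweighting, $M=(M_1,\dots,M_N)$ is distributed as $(B^{-1/2}B_iB^{-1/2})_i$, where the $B_i$ are independent $q\times q$ standard Wishart matrices with $d_i$ degrees of freedom and $B=\sum_iB_i$. This is the matrix Dirichlet law \citep{olkin1964}, whose density on $\{M_i\succ0,\ \sum_iM_i=I\}$ is
\[
\frac{\Gamma_q(d/2)}{\prod_i\Gamma_q(d_i/2)}\prod_i(\det M_i)^{(d_i-q-1)/2},\qquad \Gamma_q(a)=\pi^{q(q-1)/4}\prod_{j=0}^{q-1}\Gamma(a-j/2).
\]
Let $w_i=\mathbf e^\T M_i\mathbf e=b^\T\Pi_ib$, and let $S_i$ be the Schur complement of $w_i$ in $M_i$, so that $\det M_i=w_i\det S_i$. Before reweighting, $w$ is Dirichlet with parameters $d_i/2$. The mean of the reweighting factor is therefore $\prod_i\Gamma(d_i'/2)/\Gamma(d_i/2)$. It follows that under $\mathbb P_\theta$ the density of $M$ is
\[
f_\theta(M)=\Gamma_q(d/2)\prod_i\frac{\Gamma(d_i/2)}{\Gamma_q(d_i/2)\,\Gamma(d_i'/2)}\;w_i^{s\alpha_i}(\det S_i)^{s\nu_i}.
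\]
Stirling's formula gives $\log\Gamma(x+a)=x\log x-x+O(q\log d)$ for $0<x\le d$ and $1\le a\le q$. Thus, uniformly in $\theta$ and $M$,
\begin{equation}\label{eq:stirling}
\log f_\theta(M)=c_{d,q}+s\,\Phi(\theta,M)+O(q^3\log d),
\end{equation}
where $c_{d,q}$ depends on neither, and
\[
\Phi(\theta,M)=\sum_i\big\{\alpha_i\log(w_i/\alpha_i)+\nu_i\log\det(S_i/\nu_i)\big\}.
\]
The function $\Phi$ is jointly concave in $(\theta,M)$. Each term is the perspective of a concave increasing function, $w_i$ is linear in $M_i$, and the Schur complement is concave in the positive semi-definite order.

Since $A_j=\sum_ix_i^jM_i$, the density of $A$ under $\mathbb P_\theta$ is a fixed multiple of the integral of $f_\theta$ over the fiber
\[
\mathcal F_A=\Big\{M:\ M_i\succ0,\ \sum_iM_i=I,\ \sum_ix_iM_i=A_1,\ \sum_ix_i^2M_i=A_2\Big\}.
\]
When non-empty, this is a bounded, convex, relatively open subset of an affine space of dimension $J=(N-3)q(q+1)/2$.

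\medskip\noindent\emph{Step 3. Certifying answers are much more likely under another spectrum.}
Put $\bar\epsilon=(\delta/8)^{1/2}$. Suppose that $A$ is $\bar\epsilon$-certifying and that $\mathcal F_A$ is non-empty. Let $\mathcal S$ be the set of all pairs of probability vectors whose entries are at least $1/(2N)$. The function $\Phi$ tends to $-\infty$ at the boundary of $\mathcal F_A$, uniformly on $\mathcal S$. It therefore has a maximizer $(\theta^*,M^*)$ on $\mathcal S\times\mathcal F_A$, with value $\Phi^*$. We claim that
\begin{equation}\label{eq:gap}
\Phi(\theta^0,M)\le\Phi^*-\delta/8\qquad\text{for all }M\in\mathcal F_A .
\end{equation}

In the rest of this step, $\alpha_i,\nu_i,w_i,S_i$ and $M_i$ are evaluated at the maximizer. The gradient of $\Phi$ in $M_i$ is
\[
\Lambda_i=\alpha_i\,\frac{\mathbf e\mathbf e^\T}{w_i}+\nu_i\Big(M_i^{-1}-\frac{\mathbf e\mathbf e^\T}{w_i}\Big).
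\]
The matrix in parentheses is positive semi-definite, so $\Lambda_i\succeq M_i^{-1}/(2N)$. Stationarity along the fiber means that $\Lambda_i=\Lambda(x_i)$ for a symmetric matrix polynomial $\Lambda(x)$ of degree at most two.

Let $P(x)$ be the determinant of $\Lambda(x)$ with its first row and column deleted. It has degree at most $2q-2$. That block of $\Lambda_i$ equals $\nu_iS_i^{-1}$. Together with the formula for the determinant of a rank-one update, this gives
\[
P(x_i)=\frac1{\det(S_i/\nu_i)}>0,\qquad \det\Lambda_i=\sigma_iP(x_i),\qquad \sigma_i=\frac{\alpha_i}{w_i}.
\]
Let $P_-=\min_iP(x_i)$ and $\sigma_-=\min_i\sigma_i$. Both $\alpha$ and $w$ sum to one, so $\sigma_-\le1$.

The derivatives of $\Phi$ in $\alpha_i$ and $\nu_i$ are $-\log\sigma_i-1$ and $-\log P(x_i)-(q-1)$. By optimality, $\theta^*$ maximizes the linear form $\langle\nabla_\theta\Phi,\cdot\rangle$ over $\mathcal S$. The elements of $\mathcal S$ are exactly the midpoints between $\theta^0$ and an arbitrary pair of probability vectors. Hence
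\[
\langle\nabla_\theta\Phi,\theta^*-\theta^0\rangle=G:=\frac12\avg\Big\{\log\frac{\sigma_i}{\sigma_-}+\log\frac{P(x_i)}{P_-}\Big\}.
\]
By joint concavity and stationarity along the fiber, $\Phi(\theta^0,\cdot)\le\Phi^*-G$ on $\mathcal F_A$. It remains to show that $G\ge\delta/8$.

Suppose instead that $G<\delta/8$. Both logarithms in $G$ are non-negative, and for each $i$ their sum is at most $2NG<1/4$. Consequently
\begin{equation}\label{eq:flat}
\det\Lambda_i\le e^{1/4}P_-,\qquad \avg|P(x_i)/P_--1|\le4G<\delta/2,
\end{equation}
where we used $e^t-1\le2t$ on $[0,1]$. Let $u$ certify $A$, and define
\[
R(x)=(\mathbf e-xu)^\T\operatorname{adj}\{\Lambda(x)\}\,(\mathbf e-xu).
\]
This polynomial has degree at most $2q$, and $R(0)=P(0)$. Since $\operatorname{adj}\Lambda_i=(\det\Lambda_i)\Lambda_i^{-1}$ and $\Lambda_i^{-1}\preceq2NM_i$, equations \eqref{eq:flat} and \eqref{eq:resid} give
\[
\avg|R(x_i)|\le2e^{1/4}P_-\sum_i(\mathbf e-x_iu)^\T M_i(\mathbf e-x_iu)\le3P_-\bar\epsilon^2=3P_-\delta/8 .
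\]
Applying \eqref{eq:extrap} to $R$ yields $|P(0)/P_-|\le3/8$. Applying it to $P/P_--1$ yields $|P(0)/P_--1|<1/2$. These two inequalities are incompatible, which proves \eqref{eq:gap}.

\medskip\noindent\emph{Step 4. Domination for fixed queries.}
Keep $A$ as in Step 3. We first round $\theta^*$ to some $\theta\in\mathcal T$. The function $\Phi(\cdot,M^*)$ is a linear form plus the entropy of $\alpha$ and $q-1$ times the entropy of $\nu$. In each of the two vectors, choose a coordinate with the largest coefficient in the linear form. Round the other coordinates down to multiples of $1/(2s)$, and give the remainder to the chosen one. The linear form does not decrease. All entries stay above $1/(4N)$, and each vector moves by at most $N/s$ in $\ell_1$. Hence $s\Phi(\theta,M^*)\ge s\Phi^*-O(q^2\log d)$.

Next consider the subset $(1-1/d)M^*+\mathcal F_A/d$ of $\mathcal F_A$, which has volume $d^{-J}\operatorname{vol}(\mathcal F_A)$. On it, $M_i\succeq(1-1/d)M_i^*$. The Schur complement is monotone and homogeneous, so
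\[
f_\theta(M)\ge(1-1/d)^{sq}f_\theta(M^*)\ge e^{-q}f_\theta(M^*).
\]
Combining this with \eqref{eq:stirling} and \eqref{eq:gap}, and cancelling the volume of the fiber, we get
\[
\int_{\mathcal F_A}f_{\theta^0}\le\exp\{-s\delta/8+O(q^3\log d)\}\int_{\mathcal F_A}f_\theta .
\]

Let $\mathbb P_0=\mathbb P_{\theta^0}$, and let $\mathbb P_1$ be the uniform mixture of the $\mathbb P_\theta$ over $\mathcal T$. We have $s\delta/8=d\delta_k-O(q^2)$ and $\log|\mathcal T|=O(q\log d)$. Thus, for $C_0$ large enough, the density of $A$ under $\mathbb P_0$ is at most $e^{-D}$ times its density under $\mathbb P_1$ at every $\bar\epsilon$-certifying $A$, where $D=D_k(d)$.

Under both laws, the distribution of $Y$ is invariant under the orthogonal maps that fix the columns of $V$, and $A$ determines the orbit of $Y$ under these maps. Averaging over that group gives
\begin{equation}\label{eq:dom}
\mathbb E_0\,\varphi(HV)\le e^{-D}\,\mathbb E_1\,\varphi(HV)
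\end{equation}
for every measurable $\varphi\ge0$ that vanishes outside the $\bar\epsilon$-certifying answers.

\medskip\noindent\emph{Step 5. Adaptive queries.}
Adaptive answers may lie in a null set for \eqref{eq:dom}, so we smooth the two laws. Since $\epsilon^2\le\delta/16$, we can choose $\epsilon<\epsilon_1<\bar\epsilon$. Choose $t>0$ so that $\epsilon_1+2t\le\bar\epsilon$ and $1\le x_i-t<x_i+t\le\kappa$ for all $i$. Let $\Xi$ be an independent random symmetric matrix with a continuous density supported on $\|\Xi\|_{\rm op}\le t$. Under $\mathbb P_j$, the matrix $H+\Xi$ has a continuous density $f_j$, supported on the matrices between $I$ and $\kappa I$.

Suppose $\|(H+\Xi)Vu-b\|\le\epsilon_1$. Then $\|u\|\le2$, so $HV$ is $\bar\epsilon$-certifying. Conditioning on $\Xi$, we see that \eqref{eq:dom} holds with $H+\Xi$ in place of $H$, whenever $\varphi$ vanishes outside the $\epsilon_1$-certifying answers.

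For $Y$ with $V^\T Y$ symmetric, let $I_j(V,Y)$ be the integral of $f_j$ over the affine space of symmetric matrices $H$ with $HV=Y$. This is a continuous function of $Y$. Up to a factor that is the same for $j=0,1$, it is the density of $(H+\Xi)V$. Therefore $I_0\le e^{-D}I_1$ almost everywhere on the open set $\{Y:\|Yu-b\|<\epsilon_1\text{ for some }u\}$, and by continuity everywhere on it. In particular,
\begin{equation}\label{eq:pointwise}
I_0(V,Y)\le e^{-D}I_1(V,Y)\qquad\text{for every $V$ and every $\epsilon$-certifying $Y$.}
\end{equation}

Now fix $\omega$. Given the first $l-1$ answers, the next query $v_l$ is determined, and the matrices consistent with those answers form an affine space. By Fubini's theorem, Lebesgue measure on that space factors through the linear map $H\mapsto Hv_l$. Doing this for $l=1,\dots,q$ produces a measure $\tau_\omega$ on pairs $(V,Y)$, not depending on $j$, such that
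\[
\int W(\omega,H)f_j(H)\dd H=\int W(\omega,V,Y)\,I_j(V,Y)\,\tau_\omega(\mathrm dV,\mathrm dY).
\]
The weight vanishes unless $Y$ is $\epsilon$-certifying. Applying \eqref{eq:pointwise} and integrating over $\omega$ by Tonelli's theorem gives
\[
\inf Z\le\int Zf_0\le e^{-D}\int Zf_1\le e^{-D}\sup Z .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Put $j=2k-1$ and $t=\log(1/\rho)$. Then $\ell(0)=\cosh t$ and $\sinh t=2\sqrt\kappa/(\kappa-1)$. Differentiating $T_j(\cosh t)=\cosh(jt)$ gives $a_k=j\tanh(jt)/\sqrt\kappa$. On $[1,\kappa]$ we have $|T_j\circ\ell|\le1$, so $|E_k|\le2\rho^j(1+j\sqrt\kappa)\le\eta_k$. As $E_k(0)=1$ and $E_k'(0)=0$, the function $P_k$ is a polynomial.

If $k\ge2$ and $\eta_k\le1/2$, then $x^2P_k=1-E_k\ge1/2$ on $[1,\kappa]$, and $|\phi_k|\le\eta_k$. Markov's inequality for polynomials gives $|\phi_k'|\le|E_k'|\le8k^2\eta_k/(\kappa-1)$. In the remaining cases $\phi_k=-\log x$, so $|\phi_k'|\le1$, and $k^3\rho^{2k}$ is bounded below by a constant depending on $\kappa$. This proves the derivative bound.

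Integrating out the $u_l$ in \eqref{eq:poly} gives a constant times $\det P_k\{\nabla^2h(z)\}^{-1/2}$. The map $z\mapsto\zeta=\nabla h(z)$ is a diffeomorphism of $\bbR^d$, with $\mathrm dz=\mathrm d\zeta/\det\nabla^2h(z)$. This gives the formula for $K_h$. For $h\in\mathcal Q$, the mass of $\mathbb B_h(\epsilon)$ is proportional to $\exp\{\tr\phi_k(H)\}\Pr(\|\zeta\|\le\epsilon)$, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Consider the kernel on $\Omega\times\bbR^d$, with Lebesgue measure on the second factor, that returns the weight $W(\omega,H)$ and the second coordinate as $z$. It has order $k$. The volume of $\mathbb B_h(\epsilon)$ is proportional to $1/\det H$, so the mass of this set varies over $\mathcal Q$ by a factor of at most $e^{2\tau}$. Theorem~\ref{thm:lower} gives $2\tau\ge D_k(d)$.

Conversely, suppose $k\ge1$ and $\eta_{k+1}\le1/2$. The $k$ Gaussian factors built from $P_{k+1}$ integrate to $\pi^{kd/2}\det H\,\exp\{\tr\phi_{k+1}(H)\}$. After division by $\pi^{kd/2}$, they achieve $\tau=d\eta_{k+1}$. Solving the two bounds for $k$ completes the proof.
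\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
We follow the usual numerator--denominator argument \citep{ghosal2017}. Constants depend only on $p$, $L$ and $\pi_0$. Normalize so that $\psi(\beta_0)=0$, and write
\[
u=\|\beta-\beta_0\|,\quad v=\|z-\hat z_\beta\|,\quad \Delta=f(\beta)-f(\beta_0),\quad e=F(\beta,z)-f(\beta).
\]
Then $u/L\le\|\Delta\|\le Cu$ and $\|e\|\le Lv$. Jensen's inequality gives $\int v^2\dd\bar K_\beta\le\epsilon_n^2$. The posterior is proportional to $e^{\psi}\mathcal L\,\pi_0(\beta)\bar K_\beta(\mathrm dz)\dd\beta$, where
\[
\mathcal L(\beta,z)=\exp\{\sqrt n\langle\xi,\Delta+e\rangle-n\|\Delta+e\|^2/2\}.
\]

For the denominator, restrict $\pi_0(\beta)\bar K_\beta(\mathrm dz)\dd\beta$ to $u\le n^{-1/2}$ and normalize it. The average of $\log\mathcal L$ under this measure is a normal variable with mean at least $-Cnt_n^2$ and variance at most $Cnt_n^2$. On the same set $|\psi|\le2nt_n^2$, and we have $nt_n^2\ge1$. By Jensen's inequality, the denominator is at least $n^{-p/2}\exp(-Mnt_n^2)$, with probability tending to one as $M\to\infty$, uniformly.

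For the numerator, let $\mathcal E_M$ be the event that $\sqrt n\langle\xi,\Delta\rangle\le n\|\Delta\|^2/8+M$ for all $\beta$. Since $f$ is Lipschitz, the Sudakov--Fernique inequality bounds the expected supremum of $\sqrt n\langle\xi,\Delta\rangle$ over $\sqrt n\,u\le2^j$ by $C2^j$. This supremum is non-negative. Markov's inequality on dyadic shells gives
\[
\Pr(\mathcal E_M^c)\le\frac CM+\sum_{j\ge1}\frac{C2^j}{M+c4^j}\longrightarrow0\qquad(M\to\infty).
\]
Using $\mathbb E\exp(\sqrt n\langle\xi,e\rangle)=\exp(n\|e\|^2/2)$ and $|\langle\Delta,e\rangle|\le\|\Delta\|^2/4+\|e\|^2$, we obtain
\[
\mathbb E(1_{\mathcal E_M}\mathcal L)\le\exp(M-n\|\Delta\|^2/8+n\|e\|^2)\le\exp\{M-nu^2/(8L^2)+nL^2v^2\}.
\]
Also $\psi\le1+nu^2/(16L^2)+4L^2\gamma_n^2/n$. With $a=1/(32L^2)$, the indicator of $\{u+v>Rt_n\}$ is at most $\exp\{an(u^2+v^2)-anR^2t_n^2/2\}$. Integrating over $z$ and then $\beta$, the expectation of $1_{\mathcal E_M}$ times the unnormalized mass of this set is at most
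\[
Cn^{-p/2}\exp(M+Cnt_n^2-anR^2t_n^2/2).
\]
Taking first $M$ and then $R$ large proves contraction at rate $t_n$.

Now suppose $\epsilon_n+\gamma_n/n=o(n^{-1/2})$. Let $\Pi^\circ$ be the law under which $\beta$ follows \eqref{eq:bridged} and $z\mid\beta\sim\bar K_\beta$. Its unnormalized density is $\mathcal L(\beta,\hat z_\beta)$. By the first part, both $\Pi_K$ and $\Pi^\circ$ put arbitrarily little mass on $u>R/\sqrt n$ once $R$ is large. On the complement, $\psi\to0$ uniformly. Moreover $\mathbb E\mathcal L=1$, and the $L_1$ distance between two normal densities gives
\[
\mathbb E|\mathcal L(\beta,z)-\mathcal L(\beta,\hat z_\beta)|\le\sqrt n\|e\|\le L\sqrt n\,v .
\]
The two unnormalized measures therefore differ on $u\le R/\sqrt n$ by $o(n^{-p/2})$ in expected total variation. Their total masses are at least of order $n^{-p/2}$ in probability. Hence the total variation distance between $\Pi_K$ and $\Pi^\circ$ tends to zero. Under $\Pi^\circ$, the variable $\sqrt n\,v$ has second moment at most $n\epsilon_n^2\to0$, which finishes the proof.
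\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The hypothesis implies $k=O(\log n)$ and $d\rho^{2k}/\sqrt n\to\infty$. As $\log d=\log(d\rho^{2k})+O(k)$, we have $k^3\log d=o(d\rho^{2k})$. Thus $D:=D_{k+1}(d-p)\ge c_1d\rho^{2k}$ for large $n$, with $c_1=c_1(\kappa)>0$. Let $r=c_2r_n$, where $c_2=c_2(p,\kappa)$ is so small that
\[
r\le1/8,\qquad r^2\le\delta_{k+1},\qquad 36\,p\,nr<D .
\]

Split $z=(z',z'')\in\bbR^p\times\bbR^{d-p}$. Fix a smooth $\chi:\bbR\to[0,1]$ that equals one on $(-\infty,-1/4]$ and zero on $[1/4,\infty)$, with $|\chi'|\le3$. For matrices $H_0,H_1$ between $I$ and $\kappa I$, define a model by $F(\beta,z)=z'$ and
\[
h(\beta,z)=\tfrac12\|z'\|^2-\beta^\T z'+\tfrac12z''^\T\big[\chi(\beta_1)H_0+\{1-\chi(\beta_1)\}H_1\big]z''-b^\T z''.
\]
It belongs to $\mathcal M_d$, and $f(\beta)=\beta$. Let $J=\lceil1/r\rceil$. For $j=0,\dots,J$, let $I_j$ be the cube of side $r$ centered at $\beta^{(j)}=(jr-1/2,0,\dots,0)$. Define
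\begin{align*}
\mathcal A_j&=\{(\beta,z):\beta\in I_j,\ \|\nabla_zh(\beta,z)\|\le r\},\\
G_j(H_0,H_1)&=\int_{\mathcal A_j}\pi_0(\beta)K_{h(\beta,\cdot)}(\mathrm dz)\dd\beta .
\end{align*}
We have $\chi=1$ on $I_0$ and $\chi=0$ on $I_J$. Hence $G_0$ depends only on $H_0$, and $G_J$ depends only on $H_1$.

Suppose that for all $H_0,H_1$ and $j$ there is a $y$ with
\begin{equation}\label{eq:contra}
\|y-\beta^{(j)}\|\le r,\qquad \Pi_K(\mathcal A_j\mid y)>e^{-nr^2}.
\end{equation}
If $|i-j|\le1$, then on $\mathcal A_i$ we have $\|z'-\beta\|\le r$, and so $\|y-z'\|\le4\sqrt p\,r$. The likelihood there lies between $e^{-8pnr^2}$ and $1$. As the posterior is proper, \eqref{eq:contra} gives $0<G_j<\infty$ and $G_i\le e^{9pnr^2}G_j$.

Chain these inequalities from $I_0$ to $I_J$ in the model $(H_0,H_1)$, and then back in the model $(H_1,H_1)$. Since $J\le2/r$,
\begin{equation}\label{eq:chain}
G_0(H_0)\le e^{9pJnr^2}G_J(H_1)\le e^{36pnr}\,G_0(H_1)\qquad\text{for all }H_0,H_1 .
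\end{equation}

On the other hand, $G_0(H)$ is the mass that a kernel of order $k+1$ in dimension $d-p$ gives to $\mathbb B_{h''}(r)$, where $h''(z'')=z''^\T Hz''/2-b^\T z''$. This kernel has auxiliary variable $(\beta,\omega)\in I_0\times\Omega$. It runs the given rule, spends one more query to compute $\nabla_zh(\beta,z)$, and returns the point $z''$ with weight $\pi_0(\beta)W1\{\|\nabla_zh(\beta,z)\|\le r\}$. Theorem~\ref{thm:lower} gives $\inf G_0\le e^{-D}\sup G_0$. By \eqref{eq:chain}, both extremes are finite and positive and their ratio is at most $e^{36pnr}<e^D$. This is a contradiction.

There are therefore $H_0,H_1$ and $j$ such that $\Pi_K(\mathcal A_j\mid y)\le e^{-nr^2}$ whenever $\|y-\beta^{(j)}\|\le r$. Take $\beta_0=\beta^{(j)}$. The condition on $y$ has probability $\Pr(\|\xi\|\le\sqrt n\,r)\to1$, as $\xi$ is $p$-dimensional. Finally, $\mathcal A_j$ contains $\{\mathrm{err}\le r/(2\kappa)\}$, because $\|\nabla_zh(\beta,z)\|\le\kappa\|z-\hat z_\beta\|$.
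\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We check the conditions of Lemma~\ref{lem:perturb} for each kernel.

For the polynomial kernel, Theorem~\ref{thm:poly} and Weyl's inequality for eigenvalues give
\[
|\tr\phi_k(H)-\tr\phi_k(H')|\le C_\kappa dk^3\rho^{2k}\|H-H'\|_{\rm op}.
\]
Hence $\psi_0(\beta)=\tr\phi_k\{\nabla^2_{zz}h(\beta,\hat z_\beta)\}$ is Lipschitz with constant $\gamma_n=Cdk^3\rho^{2k}$. We also have $\|z-\hat z_\beta\|\le\|\zeta\|$, where $\zeta=\nabla_zh(\beta,z)$. The density of the kernel with respect to $\mathcal N_h$ thus lies within a factor $\exp(\gamma_n\|\zeta\|)$ of $e^{\psi_0(\beta)}$.

Under $\mathcal N_h$, the law of $\zeta$ is $\text{No}\{0,I/(2\lambda)\}$ for every model. As $\lambda\to\infty$ with $n,d,k$ fixed, it follows that $\psi-\psi_0\to0$ and that the exponential moment in Lemma~\ref{lem:perturb} tends to one, uniformly over $\mathcal M_d$ and $\beta$. For $\lambda_n$ large enough, the lemma applies with this $\gamma_n$ and $\epsilon_n=1/n$.

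For the truncated solver, $\psi=0$, and it suffices to show that the error is at most $Ck\rho^k$. The heavy-ball recursion is
\[
z_{j+1}=z_j-a\nabla h(z_j)+\rho^2(z_j-z_{j-1}),\qquad a=4/(\sqrt\kappa+1)^2,\qquad z_{-1}=z_0 .
\]
Linearize the gradient at the minimizer $\hat z$. The remainder is at most $Le_j^2/2$, where $e_j=\|z_j-\hat z\|$. For each eigenvalue $x$ of $\nabla^2h(\hat z)$ we have $|1+\rho^2-ax|\le2\rho$. The fundamental solution of the linear recursion is therefore $\rho^j$ times a Chebyshev polynomial of the second kind evaluated in $[-1,1]$, and is bounded by $(j+1)\rho^j$. Consequently
\[
e_j\le2(j+1)\rho^je_0+\frac{aL}2\sum_{i<j}(j-i)\rho^{j-1-i}e_i^2 .
\]
By induction, $e_j\le3(j+1)\rho^je_0$ for all $j$, provided $9aLe_0\sum_{i\ge0}(i+1)^2\rho^i\le2\rho$. Gradient descent from zero with step $1/\kappa$ starts with error at most $L$ and contracts by the factor $1-1/\kappa$. It reaches such a $z_0$ after a number of steps that depends only on $\kappa$ and $L$. The lemma therefore applies with $\gamma_n=0$ and $\epsilon_n=Ck\rho^k$, where $C$ absorbs these initial steps.

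The choice of kernel in the theorem selects the smaller of $d\rho^{2k}/n$ and $\rho^k$. In either case $\epsilon_n+\gamma_n/n\le Ck^3r_n+1/n$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Part (a) is Theorem~\ref{thm:main}(ii) with $k=1$. For (b), we have
\[
\sqrt n\,r_n=\min(\sqrt n\,\rho^k,\;d\rho^{2k}/\sqrt n).
\]
This is at least $\rho^{k-k_n^*}$ when $k\le k_n^*$, and at most $\rho^{k-k_n^*}$ when $k\ge k_n^*$. In the first case of (b) it diverges, and Theorem~\ref{thm:main}(i) applies. In the second, put $t=k-k_n^*$. For large $n$,
\[
k^3\rho^t\le8\{(k_n^*)^3\rho^{t/2}\}(t^3\rho^{t/2})\to0,
\]
so Theorem~\ref{thm:main}(ii) applies. In (c), $r_n$ is bounded away from zero, and Theorem~\ref{thm:main}(i) gives the claim.
\end{proof}

\end{document}
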